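# THE VALUE OF RANDOMIZING OVER COMPRESSED PREFERENCES: STATIONARY CERTIFICATES AND A SHARP FACTOR OF THREE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A compressed preference tells a decision maker only that a valuation lies in some cell. For $m$ outcomes and quasilinear utilities, recent work identifies the best deterministic regret of a cell, uniformly over priced menus, with a maximum cycle mean, and leaves randomized responses open. We solve the randomized problem as part of a family in which nature sees the random choice with probability $\lambda$. For every $\lambda$, the minimax regret is the largest value of a stationary flow, and one menu certifies it against all lotteries. The cycle formula is the case $\lambda=1$. We also determine the largest gain from randomization for every $m$ and $\lambda$. When the draw is concealed, it is exactly a factor of $3-2/m$. Best responding to a surrogate valuation, which is optimal among deterministic rules, can forfeit this entire gain even if the surrogate is random. Lotteries on $O(\varepsilon^{-2}\log m)$ outcomes, in contrast, are optimal up to a factor $1+\varepsilon$. The randomized value is NP-hard to compute and admits a polynomial-time approximation scheme.

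## 1 INTRODUCTION

A short description of someone's preferences may have to support choices at prices that were unknown when it was written. Some of those prices will make the valuations sharing that description disagree about what to choose. A lottery hedges between them. The accuracy of a representation therefore depends on whether its user may randomize, and a lower bound for deterministic users does not settle how much information is needed.

We work in the model of Anonymous (2027), whose paper we call PCP. A valuation over $m$ outcomes is replaced by a label, a priced menu is revealed, and a response rule chooses from the menu. The main theorem of PCP shows that the best deterministic regret of a label equals both the Chebyshev radius of its cell and a maximum cycle mean. It also shows that best responding to one surrogate valuation is optimal. For randomized rules, PCP gives a two-outcome example in which regret is halved and leaves the general case unresolved.

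Randomized minimax regret has been studied for a fixed decision problem. Manski (2022) treats binary choice. Mastin et al. (2014) show that with $k$ scenarios, randomization reduces regret by a factor of at most $k$, and that this is attained with $k$ outcomes. The gain on a single menu is thus unbounded as $m$ grows, and these results do not determine the gain when prices are adversarial. Several of our ingredients also come from earlier work. Our weighting of concealed and exposed draws is the one Saito (2015) axiomatized for utility. Cycle means are classical (Karp, 1978), and our prices solve the Poisson equation familiar from average-reward Markov decision processes (Puterman, 1994).

Our approach replaces a cycle by a Markov chain that moves from the chosen outcome to the outcome against which regret is measured. If the lottery is stationary for this chain, prices cancel in expectation. Every menu admits such a lottery. Conversely, an optimal chain yields prices at which no lottery beats the chain's average reward.

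**Contributions.** First, Theorem 3.1 gives the exact minimax regret at every exposure probability, extending the cycle formula of PCP. It also gives the optimal ratio between deterministic and randomized regret for every number of outcomes. Second, we determine the exact worst-case loss of random surrogates and show that short lotteries avoid it. Third, we extend the message lower bound of PCP to randomized responses, with the best possible constant. Fourth, we show that the randomized value is hard to compute but can be approximated to any fixed accuracy.

## 2 THE ECONOMIC TASK WITH LOTTERIES

This section recalls the deterministic result and defines the loss of a lottery.

Let $\mathcal X=\{1,\dots,m\}$ with $m\ge2$. A menu $M=(S,p)$ consists of a nonempty set $S\subseteq\mathcal X$ and prices $p\in\mathbb R^S$. For $v\in\mathbb R^m$ and $x\in S$, put
$$\mathrm{Reg}_v(x;M)=\max_{y\in S}(v_y-p_y)-(v_x-p_x).$$
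The best-response set $\mathrm{BR}_v(M)$ consists of the outcomes with zero regret.

A *cell* is a nonempty compact set $C\subset\mathbb R^m$. This covers all bounded cells, since taking closures changes none of the losses or radii below. With $e_x$ the unit vectors and $\mathrm{osc}(u)=\max_xu_x-\min_xu_x$, write
$$h(z)=\max_{v\in C}\langle v,z\rangle,\qquad A_{xy}=h(e_y-e_x),\qquad \rho(C)=\inf_{w\in\mathbb R^m}\max_{v\in C}\mathrm{osc}(v-w).$$
The function $h$ is continuous and sublinear. The diameter of $C$ in the oscillation seminorm is $\Delta(C)=\max_{x\ne y}(A_{xy}+A_{yx})$.

**Theorem 2.1 (PCP, Theorem 3.1).** *The minimax regret of deterministic rules, over all $v\in C$ and all menus, equals $\rho(C)$. It also equals the largest mean of $A$ along a simple directed cycle, self-loops included. Some $w^\star$ attains the infimum defining $\rho(C)$, best responding to $w^\star$ is optimal, and a single menu certifies the lower bound.*

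Let $\mathcal P(S)$ be the set of lotteries on $S$. For $q\in\mathcal P(S)$ and $\lambda\in[0,1]$, define
$$L_\lambda(q;M)=(1-\lambda)\max_{v\in C}\sum_xq_x\mathrm{Reg}_v(x;M)+\lambda\sum_xq_x\max_{v\in C}\mathrm{Reg}_v(x;M).$$
This is the expected regret when nature knows the lottery and, with probability $\lambda$, also sees the draw before selecting a valuation.

**Definition 2.2 (Randomized minimax regret).** *A response rule $\phi$ assigns a lottery $\phi(M)\in\mathcal P(S)$ to each menu $M=(S,p)$. Set*
$$\mathfrak R_\lambda(C)=\inf_\phi\sup_M L_\lambda(\phi(M);M).$$

Thus $\mathfrak R_0$ is the usual minimax expected regret. Since $L_1$ is linear in $q$, it is minimized at a point mass, so $\mathfrak R_1$ is the deterministic value.

## 3 A CELL'S RANDOMIZED REGRET IS A MAXIMUM STATIONARY MEAN

We now characterize $\mathfrak R_\lambda$ without reference to prices. A *$\lambda$-flow* is a triple $(q,r,\pi)$, with $q,r\in\mathcal P(\mathcal X)$ and $\pi\in\mathcal P(\mathcal X^2)$, such that
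$$q_x=\sum_y\pi_{xy},\qquad q_y=(1-\lambda)r_y+\lambda\sum_x\pi_{xy}. \tag{1}$$
Here $q$ is the lottery. Nature draws the comparison outcome from $r$ when the choice is concealed, and couples it to the choice through $\pi$ when the choice is exposed. The second equation says that the chosen outcome and the comparison outcome have the same law. Define
$$J(q,r,\pi)=(1-\lambda)\sum_yr_y\,h(e_y-q)+\lambda\sum_{x,y}\pi_{xy}A_{xy},$$
and let $\sigma_\lambda(C)$ be the maximum of $J$ over the compact set of $\lambda$-flows.

**Theorem 3.1 (Minimax–flow equivalence and the sharp gain from randomization).** *Let $m\ge2$ and $\lambda\in[0,1]$.*

*(a) For every cell,*
$$\mathfrak R_\lambda(C)=\sigma_\lambda(C).$$
*Some rule attains this value, and there is a single menu on which every lottery has loss at least $\sigma_\lambda(C)$.*

*(b) For every cell,*
$$\mathfrak R_\lambda(C)\le\rho(C)\le\kappa_{m,\lambda}\,\mathfrak R_\lambda(C),\qquad \kappa_{m,\lambda}:=1+2\,\frac{1-\lambda}{1+\lambda}\cdot\frac{m-1}{m}.$$

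*(c) The constant is optimal for every $m$ and $\lambda$. The cell $C_{m,\lambda}=\{v^1,\dots,v^m\}$ given by*
$$v^j_x=\begin{cases}0,&x<j,\\-(1+\lambda),&x=j,\\2(1-\lambda),&x>j\end{cases}$$
*has $\mathfrak R_\lambda=1+\lambda$ and $\rho=\kappa_{m,\lambda}(1+\lambda)$.*

At $\lambda=1$, equation (1) says that $\pi$ is a circulation, and part (a) is the cycle formula of Theorem 2.1. At $\lambda=0$, it says that $r=q$, and the value of a flow becomes
$$f(q):=\sum_yq_y\,h(e_y-q).$$

**Corollary 3.2 (Concealed draws).** *For every cell,*
$$\mathfrak R_0(C)=\max_{q\in\mathcal P(\mathcal X)}f(q)=\max_V\ \mathbb E\max_y\,(V_y-\mathbb EV_y),$$
*where $V$ ranges over finitely supported random elements of $C$. Moreover,*
$$\frac{m}{3m-2}\,\rho(C)\le\mathfrak R_0(C)\le\frac{m-1}{m}\,\rho(C),\qquad \frac14\Delta(C)\le\mathfrak R_0(C)\le\frac{m-1}{2m}\Delta(C).$$
*All four constants are sharp for every $m$.*

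The factor two in PCP's example is therefore exact for every two-outcome cell, but it is exceeded with three outcomes. The cell $\{(-1,2,2),(0,-1,2),(0,0,-1)\}$ has deterministic regret $7/3$ and randomized regret $1$.

Appendix A.1 contains the proofs for this section.

## 4 WHAT THE CERTIFICATE IMPLIES FOR DECODERS

Theorem 2.1 suggests a simple way to randomize: draw a surrogate and best respond to it. This is a random utility model (Block & Marschak, 1960). We show that it can be arbitrarily close to useless.

Call $\phi$ a *random-surrogate rule* if there is one law $\nu$ on $\mathbb R^m$ such that each $\phi(M)$ is the law of an outcome selected from $\mathrm{BR}_W(M)$, with $W\sim\nu$. Ties may be broken in any way, including randomly and depending on the menu. Let $\mathfrak S_\lambda(C)$ be the minimax value over these rules. Then $\mathfrak R_\lambda\le\mathfrak S_\lambda\le\rho$.

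For a cell $C$, let $C^{(N)}$ be the cell on the outcome set $\mathcal X^N$ consisting of the valuations
$$(z_1,\dots,z_N)\mapsto\frac1N\sum_{i=1}^Nv^i_{z_i},\qquad v^1,\dots,v^N\in C.$$

**Theorem 4.1 (Random surrogates can lose the entire gain).** *For every cell $C$, every $\lambda$ and every $N\ge3$, we have $\mathfrak R_\lambda(C^{(N)})=\mathfrak R_\lambda(C)$ and $\rho(C^{(N)})=\rho(C)$, while*
$$\mathfrak S_\lambda(C^{(N)})\ge\Big(1-\frac2N\Big)\Big(1-\sqrt{\frac{2\ln N}{N}}\Big)\rho(C).$$
*Consequently, over all finite outcome sets and cells of positive radius,*
$$\sup\frac{\mathfrak S_\lambda}{\mathfrak R_\lambda}=\frac{3-\lambda}{1+\lambda}.$$

Surrogate decoding is thus optimal for all cells only at $\lambda=1$. With concealed draws its worst-case loss is a factor of three. Nevertheless, good lotteries need not be large.

**Proposition 4.2 (Short lotteries).** *For every cell, menu and integer $k\ge1$, some lottery $\widehat q$, uniform on a multiset of $k$ feasible outcomes, satisfies*
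$$L_0(\widehat q;M)\le\Big(1+\frac1k+\sqrt{\frac{8\ln m}{k}}\Big)\mathfrak R_0(C).$$
*For all large $m$, there are a cell of positive radius and a menu on which every lottery with at most $\frac12\log_2m$ outcomes has $L_0\ge\frac43\mathfrak R_0(C)$.*

Sparsifying a strategy by sampling goes back to Althöfer (1994) and Lipton & Young (1994). Their bounds would depend here on the number of valuations in the cell. We remove that dependence by sampling from an equilibrium that anticipates the sampling.

Appendix A.2 contains both proofs.

## 5 INFORMATION REQUIRED WHEN RESPONSES MAY RANDOMIZE

The bounds for one cell extend to whole representations. For a nonempty bounded family $\mathcal V\subset\mathbb R^m$ and $\varepsilon>0$, let $N_{\rm amb}(\mathcal V,\varepsilon)$ be the least number of closed oscillation balls of radius $\varepsilon$ that cover $\mathcal V$. Let $K_{\varepsilon,\lambda}$ be the least number of labels of a deterministic encoder on $\mathcal V$ whose cells all have $\mathfrak R_\lambda\le\varepsilon$. PCP proves that $K_{\varepsilon,1}=N_{\rm amb}(\mathcal V,\varepsilon)$.

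**Corollary 5.1 (Labels and welfare).** *For every $\lambda$,*
$$N_{\rm amb}(\mathcal V,\kappa_{m,\lambda}\varepsilon)\le K_{\varepsilon,\lambda}\le N_{\rm amb}(\mathcal V,\varepsilon),$$
*and $\kappa_{m,\lambda}$ cannot be replaced by a smaller constant. Also, if $n$ agents have valuations in cells $C_1,\dots,C_n$, some lottery depending only on these cells has expected welfare loss at most $\sum_i\mathfrak R_0(C_i)$ at every valuation profile.*

In particular, no randomized decoder achieves regret $\varepsilon$ with fewer than $N_{\rm amb}(\mathcal V,3\varepsilon)$ labels, however many outcomes there are. The welfare bound improves on the uniform bound $\sum_i\rho(C_i)$ given by PCP's Theorem 4.1. The proof is in Appendix A.3.

## 6 COMPUTING THE CERTIFICATE

Suppose the cell is a finite list of rational vectors. Then $\rho(C)$ can be computed in polynomial time (Karp, 1978), and so can the best lottery for a given menu, by linear programming. Finding the worst menu for lotteries is harder.

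**Proposition 6.1 (Hardness and approximation).** *Computing $\mathfrak R_0(C)$ is NP-hard, even when all values lie in $\{0,-1,-2\}$. There is no fully polynomial-time approximation scheme unless $\mathrm P=\mathrm{NP}$. However, for every integer $n\ge2$,*
$$\Big(1-\frac1n\Big)\mathfrak R_0(C)\le\max\{f(q):q\in\mathcal P(\mathcal X),\ nq\in\mathbb Z^m\}\le\mathfrak R_0(C).$$
*Enumerating these at most $m^n$ lotteries is a polynomial-time approximation scheme.*

The grid bound adapts a known scheme for quadratic forms on the simplex (Bomze & de Klerk, 2002; Nesterov, 2003). The proof is in Appendix A.4.

## 7 LIMITATIONS AND CONCLUSION

We retain PCP's assumptions of finitely many outcomes, quasilinear utilities, unrestricted prices and a deterministic encoder. The welfare bound makes no claim about incentives. The surrogate ratio is a supremum over outcome sets, and we do not determine it for each fixed $m$. Propositions 4.2 and 6.1 concern only $\lambda=0$.

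Under these assumptions, the regret of a cell has an exact description whether or not responses are deterministic. The cycle mean is one endpoint of that description. It overstates the regret achievable with concealed lotteries by a factor of at most $3-2/m$, and this factor is attained.

## A PROOFS

We use two standard results.

- **Kakutani (1941).** A correspondence from a finite-dimensional simplex to itself, with nonempty convex values and closed graph, has a fixed point.
- **McDiarmid (1989).** Suppose a function $F$ of $n$ independent variables changes by at most $c>0$ when one variable changes. Then for $t\ge0$, both $\Pr(F-\mathbb EF\ge t)$ and $\Pr(F-\mathbb EF\le-t)$ are at most $\exp(-2t^2/(nc^2))$.

We omit the argument $C$ when it is clear, and $\|\cdot\|$ is the Euclidean norm. Exchanging the maxima over $v$ and $y$ in the definition of the loss gives
$$L_\lambda(q;M)=(1-\lambda)\max_{y\in S}\{h(e_y-q)-p_y\}+\lambda\sum_xq_x\max_{y\in S}\{A_{xy}-p_y\}+\langle p,q\rangle. \tag{2}$$

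Every simple cycle defines a *cycle flow*, in which $q=r$ is uniform on the vertices and $\pi$ is uniform on the edges. It satisfies (1) for every $\lambda$.

### A.1 Proofs for Section 3

#### A.1.1 Proof of Theorem 3.1(a)

*Upper bound.* Fix $M=(S,p)$. For each $x\in S$, choose $t(x)\in\arg\max_{y\in S}\{A_{xy}-p_y\}$. For $q\in\mathcal P(S)$, let $\mathcal B(q)$ be the set of lotteries supported on $\arg\max_{y\in S}\{h(e_y-q)-p_y\}$. The correspondence
$$q\mapsto(1-\lambda)\mathcal B(q)+\lambda\sum_xq_xe_{t(x)}$$
has nonempty convex values in $\mathcal P(S)$. Its graph is closed because $h$ is continuous.

Take a fixed point $q$ and a corresponding $r\in\mathcal B(q)$, and put $\pi_{xy}=q_x\mathbf 1[y=t(x)]$. Then $(q,r,\pi)$ is a $\lambda$-flow. By (2),
$$L_\lambda(q;M)=(1-\lambda)\sum_yr_y\{h(e_y-q)-p_y\}+\lambda\sum_{x,y}\pi_{xy}\{A_{xy}-p_y\}+\langle p,q\rangle.$$
The prices cancel by (1), leaving $J(q,r,\pi)\le\sigma_\lambda$. Choosing such a $q$ for each menu gives a rule with loss at most $\sigma_\lambda$.

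*Lower bound.* Let $(q,r,\pi)$ be an optimal flow. If $\lambda=1$, take it to be a cycle flow. This is possible because $J$ is then linear in $\pi$, and a circulation of mass one is a convex combination of uniform distributions on simple cycles.

Let $S$ be the support of $q$. For $x\in S$, set
$$P_{xy}=(1-\lambda)r_y+\lambda\,\pi_{xy}/q_x.$$
By (1), $\sum_{x\in S}q_xP_{xy}=q_y$. Hence $P_{xy}=0$ for $y\notin S$, and $P$ is a stochastic matrix on $S$ with stationary law $q$.

The only solutions of $Pu=u$ are the constants. For $\lambda<1$ this follows from $\mathrm{osc}(Pu)\le\lambda\,\mathrm{osc}(u)$. For $\lambda=1$ it holds because $P$ is a cyclic permutation. The range of $I-P$ therefore has codimension one in $\mathbb R^S$. It is contained in $q^\perp$, so it equals $q^\perp$.

Choose $v^y\in C$ with $\langle v^y,e_y-q\rangle=h(e_y-q)$, and define
$$g_x=(1-\lambda)\sum_yr_y(v^y_y-v^y_x)+\lambda\sum_y\frac{\pi_{xy}}{q_x}A_{xy},\qquad x\in S.$$
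Then $\langle q,g\rangle=J(q,r,\pi)=\sigma_\lambda$. Hence some $p\in\mathbb R^S$ solves
$$(I-P)p=\sigma_\lambda\mathbf 1-g.$$

Let $M=(S,p)$ and take any $q'\in\mathcal P(S)$. In (2), bound the first maximum below by its $r$-average, and use $h(e_y-q')\ge\langle v^y,e_y-q'\rangle$. Bound the second maximum below by its average with weights $\pi_{xy}/q_x$. Every $y$ that receives a positive coefficient lies in $S$, so
$$L_\lambda(q';M)\ge\sum_xq'_x\big(g_x-(Pp)_x+p_x\big)=\sigma_\lambda.\qquad\square$$

#### A.1.2 Proof of Theorem 3.1(b)

Since $L_\lambda\le L_1$, we have $\mathfrak R_\lambda\le\mathfrak R_1=\rho$.

For the other inequality, note that $A_{xx}=0$ and $A_{xz}+A_{zx}\le\Delta$. Any lottery $q$ with at most $k$ support points therefore satisfies
$$\sum_{x,z}q_xq_zA_{xz}\le\frac\Delta2(1-\|q\|^2)\le\frac{k-1}{2k}\Delta. \tag{3}$$
Take a simple cycle with $k$ vertices and mean $\mu$, and let $q$ be uniform on its vertices. For each edge $(x,y)$, sublinearity gives
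$$A_{xy}\le h(e_y-q)+h(q-e_x)\le h(e_y-q)+\sum_zq_zA_{xz}.$$
Averaging over the edges and applying (3) yields $\mu\le f(q)+\frac{k-1}{2k}\Delta$. The cycle flow has value $(1-\lambda)f(q)+\lambda\mu$, so
$$\sigma_\lambda\ge\mu-(1-\lambda)\frac{k-1}{2k}\Delta. \tag{4}$$
Applying (4) to a two-cycle of mean $\Delta/2$ gives
$$\sigma_\lambda\ge\frac{1+\lambda}{4}\Delta. \tag{5}$$
Now apply (4) to a cycle of mean $\rho$, and use $k\le m$ and (5):
$$\rho\le\sigma_\lambda+(1-\lambda)\frac{m-1}{2m}\cdot\frac{4\sigma_\lambda}{1+\lambda}=\kappa_{m,\lambda}\sigma_\lambda.\qquad\square$$

#### A.1.3 Proof of Theorem 3.1(c)

Write $a=2(1-\lambda)$ and $b=1+\lambda$. For $x<y$, the difference $v^j_y-v^j_x$ equals $a+b$ if $j=x$, equals $a$ if $x<j<y$, equals $-b$ if $j=y$, and is zero otherwise. Thus
$$A_{xy}=a+b,\qquad A_{yx}=b\qquad(x<y). \tag{6}$$
The cycle $1\to2\to\cdots\to m\to1$ has mean $b+a(m-1)/m=\kappa_{m,\lambda}b$. It suffices to show that $\sigma_\lambda\le b$. Parts (a) and (b) then give
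$$\kappa_{m,\lambda}b\le\rho\le\kappa_{m,\lambda}\sigma_\lambda\le\kappa_{m,\lambda}b,$$
so equality holds throughout.

*A potential for each flow.* Fix a $\lambda$-flow $(q,r,\pi)$. Put
$$Q_j=q_1+\dots+q_j,\qquad t_j=aQ_j+bq_j,\qquad T=\max_jt_j,$$
with $Q_0=0$. Define
$$u_1=T-a,\qquad u_{y+1}=\max\{u_y,t_y\}\quad(1\le y\le m).$$
This sequence is nondecreasing, and $u_{m+1}=T=u_1+a$.

Since $\langle v^j,q\rangle=a-t_j$, we have $\langle v^j,e_y-q\rangle=v^j_y-a+t_j$. This equals $t_j$ when $j<y$ and is at most $T-a$ when $j\ge y$. Hence
$$h(e_y-q)\le u_y.$$
We also have
$$A_{xy}\le a+b+u_y-u_{x+1}.$$
For $y>x$ this follows from $u_y\ge u_{x+1}$. For $y\le x$ it follows from $A_{xy}\le b$ and $u_{x+1}-u_y\le a$. Substituting both bounds into $J$ and using (1) gives
$$J\le\lambda(a+b)+\sum_{y=1}^mq_y(u_y-\lambda u_{y+1}). \tag{7}$$

*Removing the drift.* Let $B_y=u_y-aQ_{y-1}$ for $1\le y\le m+1$. Then
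$$B_{m+1}=B_1,\qquad B_{y+1}=\max\{B_y-aq_y,\ bq_y\}. \tag{8}$$
We have $\sum_yq_yQ_{y-1}=(1-\|q\|^2)/2$ and $\sum_yq_yQ_y=(1+\|q\|^2)/2$. The right side of (7) therefore equals
$$\lambda(3-\lambda)+(1-\lambda)^2-(1-\lambda)b\|q\|^2+\sum_yq_y(B_y-\lambda B_{y+1}).$$
The first two terms sum to $b$. Thus $J\le b+\sum_yD_y$, where
$$D_y=q_y\big[(B_y-B_{y+1})+(1-\lambda)(B_{y+1}-bq_y)\big].$$

*Telescoping.* We claim that $D_y\le B_{y+1}(B_y-B_{y+1})/b$. If $B_{y+1}=bq_y$, this is an equality. Otherwise (8) gives $B_{y+1}>bq_y$ and $B_y-B_{y+1}=aq_y$. Since $1-\lambda\le a/b$,
$$D_y\le q_y\Big[aq_y+\frac ab(B_{y+1}-bq_y)\Big]=\frac{aq_yB_{y+1}}{b},$$
which proves the claim.

Finally, $(B_y-B_{y+1})^2\ge0$ implies $2B_{y+1}(B_y-B_{y+1})\le B_y^2-B_{y+1}^2$. Hence
$$\sum_yD_y\le\frac{B_1^2-B_{m+1}^2}{2b}=0,$$
and $J\le b$. $\square$

#### A.1.4 Proof of Corollary 3.2

At $\lambda=0$, every lottery $q$ belongs to a flow with $r=q$. Theorem 3.1(a) therefore gives $\mathfrak R_0=\max f$.

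If $V\in C$ and $Y\in\mathcal X$ are jointly distributed, $Y$ has law $q$, and $\bar v=\mathbb EV$, then
$$\mathbb E[V_Y-\bar v_Y]=\mathbb E\langle V,e_Y-q\rangle\le f(q).$$
Taking $Y$ to maximize $V_y-\bar v_y$ shows that $\mathbb E\max_y(V_y-\bar v_y)\le\max f$. Conversely, draw $Y$ from a maximizer $q$ of $f$, and let $V=v^Y$, where $v^y$ attains $h(e_y-q)$. The displayed inequality is then an equality, so $\mathbb E\max_y(V_y-\bar v_y)\ge\max f$.

The two lower bounds are Theorem 3.1(b) and (5). Both are attained by $C_{m,0}$, which has $\Delta=4$ by (6).

For the upper bounds, sublinearity gives $f(q)\le\sum_{x,y}q_xq_yA_{xy}$. Apply (3) with $k=m$, and use $\Delta/2\le\rho$, which holds because $\Delta/2$ is a cycle mean. Both bounds are attained by $C=\{e_1,\dots,e_m\}$. This cell has $\rho=1$ and $\Delta=2$, and $f(q)=1-1/m$ at the uniform lottery. $\square$

### A.2 Proofs for Section 4

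#### A.2.1 Proof of Theorem 4.1

*The values are preserved.* For a lottery $q$ on $\mathcal X^N$ with marginals $q^i$, and a word $y\in\mathcal X^N$,
$$\max_{v\in C^{(N)}}\langle v,e_y-q\rangle=\frac1N\sum_ih(e_{y_i}-q^i).$$
Each coordinate marginal of a $\lambda$-flow on $\mathcal X^N$ is a $\lambda$-flow on $\mathcal X$. By the identity above, applied also to point masses, the value of the flow is the average of the values of its marginals. Hence $\sigma_\lambda(C^{(N)})\le\sigma_\lambda(C)$. Copying an optimal flow onto the constant words gives equality. The case $\lambda=1$ gives $\rho(C^{(N)})=\rho(C)$.

*Normalization.* We may assume $\rho=\rho(C)>0$. Replace $C$ by $C-w^\star$, with $w^\star$ from Theorem 2.1. This translates $C^{(N)}$ by a fixed vector. Translating all prices and surrogates by the same vector preserves regrets and best responses, so $\mathfrak S_\lambda(C^{(N)})$ is unchanged.

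Now $\mathrm{osc}(v)\le\rho$ for all $v\in C$, so every $A_{xy}$ is at most $\rho$. Every edge of a maximizing cycle therefore has weight exactly $\rho$. Let $Z$ be the vertex set of this cycle and $s$ its successor map. Since $\rho>0$, the map $s$ has no fixed point. For $j\in Z$, choose $v^j\in C$ with $v^j_{s(j)}-v^j_j=\rho$. Because $\mathrm{osc}(v^j)\le\rho$, the outcome $s(j)$ maximizes $v^j$.

*A family of menus.* Put $\eta=\sqrt{2\ln N/N}<1$ and fix $0<\delta<(1-\eta)\rho$. For $x\in Z^N$, let $s(x)=(s(x_1),\dots,s(x_N))$. Let $U_x\subseteq Z^N$ be the Hamming ball of radius $\eta N$ about $x$. It does not contain $s(x)$. The menu $M_x$ offers each word of $U_x$ at price zero and the word $s(x)$ at price $\delta$.

Consider the valuation $V^x(z)=\frac1N\sum_iv^{x_i}_{z_i}$. For $z\in U_x$, every coordinate contributes a nonnegative amount to $V^x(s(x))-V^x(z)$. Each coordinate with $z_i=x_i$ contributes $\rho/N$. Therefore
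$$\mathrm{Reg}_{V^x}(z;M_x)\ge(1-\eta)\rho-\delta\qquad(z\in U_x). \tag{9}$$

*A surrogate rarely selects $s(x)$.* Fix any surrogate $w$, and let $x$ be uniform on $Z^N$. Let $T$ consist of the $\lceil|Z|^N/N\rceil$ words of $Z^N$ with the highest values of $w$, with ties broken arbitrarily. Let $D$ be the Hamming distance from $x$ to $T$. McDiarmid's inequality gives
$$\frac1N\le\Pr(D=0)\le\exp\big(-2(\mathbb ED)^2/N\big),$$
so $\mathbb ED\le\eta N/2$. A second application gives
$$\Pr(U_x\cap T=\emptyset)=\Pr(D>\eta N)\le e^{-\eta^2N/2}=\frac1N.$$
If $U_x$ meets $T$ and $s(x)\in\mathrm{BR}_w(M_x)$, then $w(s(x))>\min_Tw$, because $\delta>0$. At most $|T|-1<|Z|^N/N$ words of $Z^N$ satisfy this strict inequality, and $s(x)$ is uniform. Hence
$$\Pr_x\big(s(x)\in\mathrm{BR}_w(M_x)\big)\le\frac2N.$$

For a random-surrogate rule, average this bound over $W\sim\nu$. There is then a fixed $x$ for which the rule selects $s(x)$ from $M_x$ with probability at most $2/N$. By (9) and $L_\lambda\ge L_0$, its loss on $M_x$ is at least $(1-2/N)((1-\eta)\rho-\delta)$. Letting $\delta\downarrow0$ proves the stated inequality.

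*The supremum.* Theorem 3.1(b) gives $\mathfrak S_\lambda\le\rho\le\frac{3-\lambda}{1+\lambda}\mathfrak R_\lambda$. For the cells $C_{m,\lambda}^{(N)}$, the ratio $\mathfrak S_\lambda/\mathfrak R_\lambda$ tends to $\kappa_{m,\lambda}$ as $N\to\infty$. This in turn tends to $\frac{3-\lambda}{1+\lambda}$ as $m\to\infty$. $\square$

#### A.2.2 A sampling identity

**Lemma A.1.** *Let $X_0,\dots,X_k$ be independent with law $q$. Let $\widehat q$ be the empirical law of $X_1,\dots,X_k$, let $\widetilde q$ be that of $X_0,\dots,X_k$, and put $H_y(q)=\mathbb E\,h(e_y-\widehat q)$. Then*
$$f(q)\le\sum_yq_yH_y(q)=\Big(1+\frac1k\Big)\mathbb Ef(\widetilde q).$$

*Proof.* The inequality is Jensen's. The middle term is $\mathbb Eh(e_{X_0}-\widehat q)$, and $e_{X_0}-\widehat q=(1+1/k)(e_{X_0}-\widetilde q)$. By exchangeability,
$$\mathbb Eh(e_{X_0}-\widetilde q)=\mathbb E\,\frac1{k+1}\sum_{i=0}^kh(e_{X_i}-\widetilde q)=\mathbb Ef(\widetilde q).\qquad\square$$

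#### A.2.3 Proof of Proposition 4.2

Fix $M=(S,p)$. Each $H_y$ is a polynomial in $q$. By Kakutani's theorem, some $q\in\mathcal P(S)$ is supported on $\arg\max_{y\in S}\{H_y(q)-p_y\}$. Sample $\widehat q$ from this $q$, and set
$$G_y=\max_{v\in C}\langle v-p,\ e_y-\widehat q\rangle\qquad(y\in S),$$
with inner products taken over $S$. Then $L_0(\widehat q;M)=\max_yG_y$. By the choice of $q$ and Lemma A.1,
$$\mathbb EG_y=H_y(q)-p_y+\langle p,q\rangle\le\sum_xq_xH_x(q)\le\Big(1+\frac1k\Big)\mathfrak R_0.$$

For $x,x'$ in the support of $q$, sublinearity gives
$$p_{x'}-p_x=H_{x'}(q)-H_x(q)\in[-A_{x'x},A_{xx'}].$$
This interval has length at most $\Delta$ and contains $v_{x'}-v_x$ for every $v\in C$. Changing one sample therefore changes $G_y$ by at most $\Delta/k$.

If $\Delta=0$, each $G_y$ is constant and the bound follows. Otherwise take $t>\Delta\sqrt{\ln m/(2k)}$. McDiarmid's inequality and a union bound give a sample with $G_y\le\mathbb EG_y+t$ for all $y$. There are finitely many samples, so the same conclusion holds at $t=\Delta\sqrt{\ln m/(2k)}$. Since $\Delta\le4\mathfrak R_0$, the first claim follows.

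For the second claim we use the random tournaments of Erdős (1963). Let $k=\lfloor\frac12\log_2m\rfloor$. In a uniformly random tournament on $\mathcal X$, the probability that some $k$-set has no outside vertex beating all its members is at most $\binom mk(1-2^{-k})^{m-k}$. This is less than one for large $m$. Fix a tournament in which every $k$-set has such a vertex.

Define $v^y_y=2$, define $v^y_x=0$ if $y$ beats $x$, and define $v^y_x=1$ otherwise. In the cell $\{v^y:y\in\mathcal X\}$, we have $A_{xy}=2$ and $A_{yx}=1$ whenever $y$ beats $x$. Thus $\Delta=3$, and Corollary 3.2 gives $\mathfrak R_0\le3/2$. On the full menu at zero prices, take any lottery with at most $k$ outcomes. Some $y$ beats all of them, and the lottery has regret $2$ under $v^y$. $\square$

### A.3 Proof for Section 5

*Proof of Corollary 5.1.* By Theorem 3.1(b), a cell with $\mathfrak R_\lambda\le\varepsilon$ lies in a ball of radius $\kappa_{m,\lambda}\varepsilon$. A cell inside a ball of radius $\varepsilon$ has $\mathfrak R_\lambda\le\varepsilon$. These two facts give the two inequalities.

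For $\mathcal V=C_{m,\lambda}$ and $\varepsilon=1+\lambda$, one label suffices. No ball of radius less than $\kappa_{m,\lambda}\varepsilon$ covers this family, so the constant is optimal.

The support function of the Minkowski sum $\sum_iC_i$ is the sum of the support functions. The formula $\mathfrak R_0=\max f$ therefore gives $\mathfrak R_0(\sum_iC_i)\le\sum_i\mathfrak R_0(C_i)$. Welfare loss is the regret of the summed valuation on the full menu at zero prices. Apply an optimal rule for $\sum_iC_i$ to that menu. $\square$

### A.4 Proof for Section 6

*Proof of Proposition 6.1.* Apply Lemma A.1 with $k=n-1$ to a maximizer of $f$. It gives $\mathbb Ef(\widetilde q)\ge(1-1/n)\mathfrak R_0$, and $n\widetilde q$ is always integral. Together with Corollary 3.2, this proves the approximation bounds.

For hardness, let $G$ be a graph with $\ell\ge2$ vertices, adjacency matrix $E$ and independence number $\alpha$. The theorem of Motzkin & Straus (1965), applied to the complement of $G$, states that the minimum of $z^\top(I+E)z$ over probability vectors $z$ is $1/\alpha$.

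Take $\ell^2$ copies of each vertex as outcomes, and let $d(x,x)=0$. For $x\ne y$, let $d(x,y)=1$ if $x$ and $y$ are copies of equal or adjacent vertices, and let $d(x,y)=2$ otherwise. Then $d$ is a metric. Let $C=\{-d(\cdot,j):j\in\mathcal X\}$. By the triangle inequality, with equality at $j=y$,
$$h(e_y-q)=\max_j\sum_xq_x\big(d(x,j)-d(y,j)\big)=\sum_xq_xd(x,y).$$
Let $z$ record the total mass that $q$ places on the copies of each vertex. Then
$$f(q)=2-z^\top(I+E)z-\|q\|^2.$$
Spreading a minimizing $z$ evenly over the copies makes $\|q\|^2\le\ell^{-2}$. Hence
$$2-\frac1\alpha-\frac1{\ell^2}\le\mathfrak R_0(C)\le2-\frac1\alpha.$$
For distinct $\alpha\in\{1,\dots,\ell\}$, these intervals are separated by at least $\frac1{\ell(\ell-1)}-\frac1{\ell^2}>\ell^{-3}$. Since $\mathfrak R_0(C)\le2$, an approximation with relative error $\ell^{-3}/4$ determines $\alpha$. Computing $\alpha$ is NP-hard, which proves both hardness claims. $\square$
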